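\documentclass[aps,pra,twocolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\caT}{\mathcal{T}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caL}{\mathcal{L}}
\newcommand{\rme}{\mathrm{e}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Logarithmic Quantum Memory Is Necessary and Sufficient for Sample-Optimal Shadow Estimation of Small Infidelities in Large Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projecting onto a pure target state resolves an infidelity $\epsilon$ with order $1/\epsilon$ copies. Classical shadows are measured without knowledge of the target, and they use order $1/\epsilon^2$ copies, even with common randomized measurements. We determine, up to a constant factor, how much quantum memory closes this gap. A Clifford protocol that carries $m$ qubits from each copy to the next needs only $O(1/\epsilon+2^{-m}/\epsilon^2)$ copies, for every pure target, system state, and qubit number $n$. Conversely, suppose $\epsilon$ is small and $n\ge10\log_2(1/\epsilon)$. Then every target-independent protocol that attains $O(1/\epsilon)$ copies for all targets carries $\Omega(\log(1/\epsilon))$ qubits, and without memory the optimal cost is $\Theta(1/[\epsilon^2\log(1/\epsilon)])$. For Haar-typical targets, the lower bounds extend to measurement circuits of size up to $2^{n/3}$ that are tailored to the target. The main tool is a bound on the entanglement left by random single-site measurements in an arbitrary matrix product state.
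\end{abstract}

\maketitle

\emph{Introduction}---The better a quantum device becomes, the more expensive it is to measure its error. To resolve an infidelity $\epsilon$ one needs order $1/\epsilon$ copies of the state. Projection onto the target attains this limit, as do verification protocols designed for structured targets \cite{PLM}. General-purpose methods, such as direct fidelity estimation \cite{FL} and classical shadows \cite{HKP,HW}, have costs that scale as $1/\epsilon^2$.

Yang, Chen, Li, and Zhu \cite{YCLZ} studied this task under the name of high-precision fidelity estimation (HPFE). They showed that common randomized measurements (CRM) lower the number of distinct Clifford circuits to $O(1/\epsilon)$, and to a constant under Pauli noise. Their number of copies is still quadratic in $1/\epsilon$. Lee \emph{et al.} \cite{Lee} proved a quadratic lower bound for single-copy Clifford measurements on certain magic states and evaded it with Bell measurements. Takahashi and Fujii \cite{TF} then reached $O(1/\epsilon)$ copies for any target on a fixed number of qubits. A Bell measurement, however, requires storing a whole copy of the state. Memory--sample tradeoffs have been established for purity estimation, Pauli estimation, and related tasks \cite{CCHL,CGY,LLTQL,TS}. To our knowledge, the memory that classical shadows need for optimal HPFE has not been determined.

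Here we show that, for systems of $n\ge10\log_2(1/\epsilon)$ qubits, the answer is $\Theta(\log(1/\epsilon))$ qubits, independently of $n$. We give a nonadaptive Clifford protocol whose copy bound is halved by each added memory qubit until it reaches $O(1/\epsilon)$. Our main result is the converse. It allows arbitrary operations, adaptivity, unlimited classical storage, and a memory that stays coherent throughout the experiment. In the same regime we find the optimal cost without memory up to a constant. It shows that no choice of measurements or postprocessing improves on the $1/\epsilon^2$ copies of CRM by more than a logarithm.

\emph{HPFE with limited memory}---Let $\caH$ be the Hilbert space of $n$ qubits, with dimension $d=2^n$. The target is $\sigma=|\phi\>\<\phi|$, the system state is $\rho$, and their infidelity is $\epsilon_\rho=1-\<\phi|\rho|\phi\>$. By \emph{HPFE at level} $\epsilon$ we mean estimating $\min\{\epsilon_\rho,\epsilon\}$ within $r\epsilon$, with probability at least $1-\delta$, for every $\rho$. Throughout, $0<\epsilon\le1$ and $0<r,\delta\le1/3$. Combining the levels $\epsilon,2\epsilon,4\epsilon,\ldots$ gives relative error $O(r)$ whenever $\epsilon_\rho\ge\epsilon$.

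A \emph{scheme} with $m$ memory qubits receives $N$ copies of $\rho$ one at a time. In each step it applies a quantum instrument to the fresh copy and a memory $\caM$ of dimension $D=2^m$, and keeps only $\caM$ and the classical outcome. The instrument may depend on all earlier outcomes and may use any amount of temporary workspace. The estimate is an arbitrary function of the classical record and of $\phi$. A scheme has \emph{lifetime} $t$ if, on every record, the memory is discarded and prepared afresh after at least one of any $t$ consecutive steps. A scheme with $m=0$ has lifetime 1.

A \emph{shadow protocol} uses one scheme for all targets. Standard, thrifty, and CRM shadow estimation are shadow protocols with $m=0$, since the prior state in CRM enters only the postprocessing.

Our lower bounds cover a larger class. A \emph{succinct protocol} has a list of at most $2^{\sqrt d}$ schemes and selects one from a distribution that may depend arbitrarily on $\phi$. Its memory, lifetime, and copy number are the maxima over the list. For large $n$, this class includes every target-dependent choice among circuits with at most $d^{1/3}$ gates from a fixed finite set, where gates used for classical control are counted too.

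\emph{A sequential Clifford protocol}---One run consumes $t$ copies and starts with the memory in $|0\>$. In step $k$, apply an independent uniformly random Clifford unitary $U_k$ to $\caH\otimes\caM$ and measure $\caH$ in the computational basis, with outcome $s_k$. After step $t$, also measure $\caM$, with outcome $s'$. When a target is specified, compute
\begin{equation}\label{eq:X}
\begin{aligned}
A_k&=(\<s_k|\otimes\one)U_k(|\phi\>\otimes\one),\\
X&=d^tD\,\bigl|\<s'|A_t\cdots A_1|0\>\bigr|^2 .
\end{aligned}
\end{equation}
This is a linear cross-entropy statistic \cite{Arute}. Its mean is a known decreasing polynomial in $\epsilon_\rho$. We estimate that mean by the median of means and invert the polynomial. The next theorem is proved in Sec.~\ref{sm:upper} of the Supplemental Material (SM).

\begin{theorem}\label{thm:upper}
Suppose $1\le t\le1+\min\{2^m/3,1/(2\epsilon)\}$. For every $n$ and every pure target, the sequential Clifford protocol achieves HPFE at level $\epsilon$ with $O(\ln(1/\delta)/(tr^2\epsilon^2))$ copies. The largest allowed $t$ gives
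\begin{equation}\label{eq:upper}
N=O\left(\frac{\ln(1/\delta)}{r^2}\left[\frac1\epsilon+\frac1{2^m\epsilon^2}\right]\right).
\end{equation}
\end{theorem}

The mechanism is that the errors of $t$ copies add up to a signal of size $t\epsilon$. A scrambled and monitored register of dimension $D$ retains information for about $D$ steps \cite{FHH}, so a small memory can accumulate this signal.

At fixed $r$ and $\delta$, the choice $m=\lceil\log_2(1/\epsilon)\rceil$ uses $O(1/\epsilon)$ copies and as many Clifford unitaries. The number of unitaries therefore matches the guarantee of CRM for general noise, and each is used only once. As usual, one record serves $K$ targets if $\delta$ is replaced by $\delta/K$. Postprocessing requires overlaps of $\phi$ with stabilizer states, as in ordinary Clifford shadows, and need not be efficient for a general target.

\emph{Necessity of logarithmic memory}---We now state the main result. It makes no assumption on the lifetime.

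\begin{theorem}\label{thm:memory}
There are absolute constants $a,c,\epsilon_0>0$ with the following property. Suppose $\epsilon\le\epsilon_0$ and $n\ge10\log_2(1/\epsilon)$. A succinct protocol with $m$ memory qubits and
\begin{equation}\label{eq:memory}
N<\frac c\epsilon\left(\frac{1}{2^m\epsilon^{a}}\right)^{1/32}
\end{equation}
copies achieves HPFE at level $\epsilon$ only on a set of targets of Haar measure at most $\rme^{-\sqrt d}$.
\end{theorem}

Thus $N=O(1/\epsilon)$ forces $m\ge a\log_2(1/\epsilon)-O(1)$. With Theorem~\ref{thm:upper}, this shows that the memory needed for sample-optimal shadow estimation is $\Theta(\log(1/\epsilon))$ in this regime. Falling short has a polynomial cost: $m\le(a/2)\log_2(1/\epsilon)$ implies $N\ge c\,\epsilon^{-1-a/64}$. The hard instance is simply depolarizing noise.

When the lifetime is bounded, we obtain the sharp power of $\epsilon$.

\begin{theorem}\label{thm:life}
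There are absolute constants $c,\epsilon_0>0$ with the following property. Suppose $\epsilon\le\epsilon_0$, $n\ge10\log_2(1/\epsilon)$, and $2^m\le1/\epsilon$. The conclusion of Theorem~\ref{thm:memory} holds for every succinct protocol with $m$ memory qubits, lifetime $t$, and
\begin{equation}\label{eq:life}
N<\frac{c}{t\epsilon^2\ln(1/\epsilon)} .
\end{equation}
\end{theorem}

In this regime, and at fixed $r$ and $\delta$, Theorem~\ref{thm:upper} is therefore optimal for its lifetime up to one logarithm. For $m=0$ the logarithm can actually be gained, as shown in the Appendix. The optimal cost of memoryless shadow protocols is then $\Theta(1/[\epsilon^2\ln(1/\epsilon)])$.

\emph{Measurement-induced entanglement in matrix product states}---The difficulty in Theorem~\ref{thm:memory} is that even one qubit can store information indefinitely. We have to show that a small memory cannot remain sensitive to many copies at once. We express this as a property of matrix product states (MPSs).

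By the \emph{uniform measurement} of a site we mean measurement in a Haar-random basis, with the basis and outcome recorded. Consider a pure state of sites $1,\ldots,\ell$ and an end system $R$, all of arbitrary finite dimensions. Measure every site except $i$ uniformly, leave $R$ unmeasured, and let $\varrho_i$ be the conditional state of site $i$. The remaining entanglement between $i$ and $R$ is quantified by
\begin{equation}
e_i=\E\,[1-\lambda_{\max}(\varrho_i)] .
\end{equation}

\begin{theorem}\label{thm:mps}
There is an absolute constant $b\ge1$ with the following property. If the state has Schmidt rank at most $D$ across each cut $\{1,\ldots,k\}\,|\,\{k+1,\ldots,\ell,R\}$, then
\begin{equation}\label{eq:mps}
\sum_{i=1}^{\ell}e_i^{4b}\le4(16D)^b .
\end{equation}
\end{theorem}

Hence only $\operatorname{poly}(D)$ sites can retain a constant amount of entanglement with $R$, however long the chain is. This fails for optimized bases, which define localizable entanglement \cite{VPC}. In a GHZ state, for example, $D=2$, and any one site can be left maximally entangled with $R$. Earlier decay results for measured MPSs rely on randomness of the tensors or on a purity condition \cite{FHH,AAPK}. Theorem~\ref{thm:mps} holds for all tensors.

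The proof, in SM Sec.~\ref{sm:mps}, gives each site a weight that increases with its final entanglement and decreases with the entanglement across its two adjacent cuts. Measuring a sufficiently mixed site reduces the entanglement across one of these cuts, so its weight can be passed to a neighbor. A nearly pure site can instead gain weight from a random local filter. Together, the two moves bound the total weight by a constant.

\emph{From schemes to entanglement}---Let $\caT(\phi)$ be the total variation distance between the records that a scheme produces on $\sigma^{\otimes N}$ and on $\rho^{\otimes N}$, where
\begin{equation}\label{eq:depol}
\rho=(1-\epsilon)\sigma+\epsilon\one/d .
\end{equation}
For a pure state $p$ of $N$ sites and $i\ne j$, let $e_{ij}$ be the mean of $1-\lambda_{\max}(\varrho_i)$ after all sites except $i$ and $j$ are measured uniformly. Then $e_{ij}=e_{ji}$. Put $e_{ii}=1$.

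\begin{lemma}\label{lem:reduction}
Suppose $\epsilon\le1/2$, $M\ge1$, and $\phi$ is Haar random. Every scheme with memory dimension $D$ satisfies
\begin{align}
\E\caT(\phi)&\le\frac{5N^{3/2}D}{\sqrt d}+\frac{2\epsilon N}{M}+\epsilon\sup_p\sqrt{W_M(p)},\label{eq:reduction}\\
W_M(p)&=\sum_{i,j=1}^N\min\bigl\{1+\ln M,\,4M^2\sqrt{e_{ij}}\bigr\}.\nonumber
\end{align}
Here $p$ ranges over pure states with Schmidt rank at most $D$ across every cut of the chain. For lifetime $t$, one may further restrict $p$ to products over blocks of at most $t$ consecutive sites.
\end{lemma}

Lemma~\ref{lem:reduction} is proved in SM Sec.~\ref{sm:reduction}. It uses the fact that a sequential measurement has MPSs as its effects, which is dual to sequential state generation \cite{Schon}. In a large system the random target acts on these effects like independent uniform measurements. To detect the noise with $N=O(1/\epsilon)$ copies, a constant fraction of all pairs must then have $e_{ij}=\Omega(1)$. Theorem~\ref{thm:mps} rules this out unless $D$ is at least a fixed power of $N$. The proofs of Theorems~\ref{thm:memory} and~\ref{thm:life} are completed in SM Sec.~\ref{sm:lower}.

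\emph{Summary}---For small $\epsilon$ and $n\ge10\log_2(1/\epsilon)$, classical shadows reach the optimal copy cost of HPFE if and only if they carry order $\log(1/\epsilon)$ qubits between copies. Without memory their cost is quadratic up to exactly one logarithm. For typical targets, tailoring a polynomial-size circuit to the target does not remove these lower bounds.

The full tradeoff between these two ends remains open. Our exponent $a$ is very small, and we have not optimized it. We conjecture that Eq.~\eqref{eq:upper} is optimal up to logarithms for every $m$ in the same regime, but for unbounded lifetime we have proved only Eq.~\eqref{eq:memory}. The lower bounds do not cover feedforward that queries a full description of the target, as in Ref.~\cite{GHO}. The protocol assumes ideal measurement circuits, and its tolerance to memory noise deserves a separate study.

\appendix
\section{An optimal memoryless estimator}

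\begin{proposition}\label{pro:memoryless}
Suppose $\epsilon\le1/4$ and $\delta=1/3$. Uniform measurements of single copies achieve HPFE at level $\epsilon$ for every pure target with $O(1/[r^2\epsilon^2\ln(1/\epsilon)])$ copies.
\end{proposition}

\begin{proof}
The outcome $v$ has density $d\<v|\rho|v\>$ relative to Haar measure. Put $x=|\<v|\phi\>|^2$ and $u=(d-1)x/(1-x)$. Under Haar measure, $x$ has density $(d-1)(1-x)^{d-2}$. Averaging over the component of $v$ orthogonal to $\phi$ shows that $u$ has density $w(u)[(1-\epsilon_\rho)u+\epsilon_\rho]$, where
\[
w(u)=\frac d{d-1}\Bigl(1+\frac u{d-1}\Bigr)^{-d-1}.
\]
On $[0,1]$ we have $1/4\le w\le2$.

Let $Y=\min\{1/u,1/\epsilon\}$ for $u\le1/2$ and $Y=0$ otherwise. Then $\E Y=A+B\epsilon_\rho$ with known constants $A,B$, and integration gives
\[
B\ge\frac18\ln\frac1{2\epsilon},\qquad
\E Y^2\le1+2\ln\frac1{2\epsilon}+\frac{4\epsilon_\rho}\epsilon .
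\]
So $(Y-A)/B$ is unbiased for $\epsilon_\rho$ and has variance $O(\max\{1,\epsilon_\rho/\epsilon\}/\ln(1/\epsilon))$. By Chebyshev's inequality, its empirical mean over the stated number of copies has error at most $r\max\{\epsilon,\epsilon_\rho\}$ with probability at least $2/3$. Clipping to $[0,\epsilon]$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PLM} S. Pallister, N. Linden, and A. Montanaro, Phys. Rev. Lett. \textbf{120}, 170502 (2018).
\bibitem{FL} S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. \textbf{106}, 230501 (2011).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{HW} J. Helsen and M. Walter, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
\bibitem{YCLZ} Z. Yang, D. Chen, Z. Li, and H. Zhu, High-precision fidelity estimation with common randomized measurements, arXiv:2511.22509.
\bibitem{Lee} S. Lee, M. Yuan, S. Chen, K. Tsubouchi, and L. Jiang, Efficient benchmarking of logical magic state, arXiv:2505.09687.
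\bibitem{TF} S. Takahashi and K. Fujii, Efficient fidelity estimation of general quantum resource states via Clifford circuits, arXiv:2610.05222.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, in \emph{Proc. FOCS} (2021).
\bibitem{CGY} S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, in \emph{Proc. FOCS} (2024).
\bibitem{LLTQL} Z. Li, M. Liu, C. Tian, S. Qin, and J. C. S. Lui, Optimal sample complexity of purity estimation and purest state identification with limited quantum memory, arXiv:2611.36429.
\bibitem{TS} Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.
\bibitem{Arute} F. Arute \emph{et al.}, Nature \textbf{574}, 505 (2019).
\bibitem{FHH} L. Fidkowski, J. Haah, and M. B. Hastings, Quantum \textbf{5}, 382 (2021).
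\bibitem{VPC} F. Verstraete, M. Popp, and J. I. Cirac, Phys. Rev. Lett. \textbf{92}, 027901 (2004).
\bibitem{AAPK} Y. Aragon\'es-Soria, J. \AA berg, C.-Y. Park, and M. J. Kastoryano, Classical restrictions of generic matrix product states are quasi-locally Gibbsian, arXiv:2010.11643.
\bibitem{Schon} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, Phys. Rev. Lett. \textbf{95}, 110503 (2005).
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.
\bibitem{design} Z. Webb, Quantum Inf. Comput. \textbf{16}, 1379 (2016); H. Zhu, Phys. Rev. A \textbf{96}, 062336 (2017).
\bibitem{HBRE} J. Haferkamp, C. Bertoni, I. Roth, and J. Eisert, Emergent statistical mechanics from properties of disordered random matrix product states, arXiv:2103.02634.
\bibitem{AF} R. Alicki and M. Fannes, J. Phys. A \textbf{37}, L55 (2004).
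\bibitem{Gisin} N. Gisin, Phys. Lett. A \textbf{210}, 151 (1996).
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory} (Cambridge University Press, 2013).
\bibitem{HLW} P. Hayden, D. W. Leung, and A. Winter, Commun. Math. Phys. \textbf{265}, 95 (2006).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{lemma}{0}
\counterwithout{equation}{section}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

We prove, in order, Theorem~\ref{thm:upper}, Theorem~\ref{thm:mps}, Lemma~\ref{lem:reduction}, and Theorems~\ref{thm:memory} and~\ref{thm:life}. For operators, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$ are the trace, Hilbert--Schmidt, and operator norms. A standard Gaussian vector is a complex Gaussian vector $z$ with $\E|z\>\<z|=\one$, and $\gamma$ denotes its law. Sums over continuous outcomes are to be read as integrals.

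\section{Proof of Theorem~\ref{thm:upper}}\label{sm:upper}

We compute two moments of $X$ by a transfer-matrix method, as is standard for random MPSs \cite{HBRE}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given the unitaries, let $P_\rho$ be the probability that all outcomes of a run on $\rho^{\otimes t}$ are zero. Multiplying the $U_k$ by Pauli operators shows that all $d^tD$ outcome strings contribute equally to the moments of $X$. Hence, for $j=2,3$,
\begin{equation}
\E X^{j-1}=(d^tD)^j\,\E\bigl[P_\rho P_\sigma^{j-1}\bigr]=D^j\tr\bigl[(|0\>\<0|)^{\otimes j}Y_t\bigr],
\end{equation}
where $Y_0=(|0\>\<0|)^{\otimes j}$ and
\begin{equation}
Y_k=d^j\,\E\bigl[K^{\otimes j}\bigl(\rho\otimes\sigma^{\otimes(j-1)}\otimes Y_{k-1}\bigr)K^{\dagger\otimes j}\bigr],\qquad K=(\<0|\otimes\one)U .
\end{equation}
The Clifford group is a unitary 3-design \cite{design}, so we may take $U$ to be Haar random. Then $Y_t$ is invariant under collective unitaries on $\caM^{\otimes j}$, which gives
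\begin{equation}\label{eq:moment}
\E X^{j-1}=D^j\,\frac{\tr(\Pi_{\rm sym}Y_t)}{\tr\Pi_{\rm sym}} .
\end{equation}

For a Young diagram $\mu$ with $j$ boxes and at most $D$ rows, let $\Pi_\mu$ and $\Pi'_\mu$ be the isotypic projectors on $\caM^{\otimes j}$ and $(\caH\otimes\caM)^{\otimes j}$. Schur--Weyl duality and the hook-content formula yield
\begin{equation}\label{eq:twirl}
d^j\,\E\bigl[K^{\dagger\otimes j}\Pi_\mu K^{\otimes j}\bigr]=g_\mu\Pi'_\mu,\qquad
g_\mu=\frac{d^j\tr\Pi_\mu}{\tr\Pi'_\mu}=\prod_{(u,v)\in\mu}\frac{1+(v-u)/D}{1+(v-u)/(dD)} .
\end{equation}
For $j=3$ we have $g_\mu\le(1+1/D)(1+2/D)\le\rme^{3/D}$. Since $Y_k\ge0$, it follows that $\tr Y_t\le\rme^{3t/D}\le\rme^4$. Equation~\eqref{eq:moment} then gives $\E X^2\le6\rme^4$.

For $j=2$, write $g_\pm$ for the symmetric and antisymmetric factors, so that $0\le g_-\le1\le g_+$. Define
\begin{equation}
\Lambda=\begin{pmatrix}1&0\\0&g_-/g_+\end{pmatrix},\qquad
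B_x=\one-\frac x2\mathbf v\mathbf v^{\mathsf T},\qquad
\mathbf v=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
\mathbf u=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
The swap on $(\caH\otimes\caM)^{\otimes2}$ factorizes, and $\tr(\rho\sigma)=1-\epsilon_\rho$. By Eq.~\eqref{eq:twirl}, each step therefore multiplies the vector $(\tr\Pi_+Y_k,\tr\Pi_-Y_k)^{\mathsf T}$ by $g_+\Lambda B_{\epsilon_\rho}$. Consequently,
\begin{equation}
\E X=Zf(\epsilon_\rho),\qquad Z=\frac{2D}{D+1}g_+^t\ge1,\qquad f(x)=\mathbf u^{\mathsf T}(\Lambda B_x)^t\mathbf u .
\end{equation}

In the basis $(1,\pm1)^{\mathsf T}/\sqrt2$, the entries of $\Lambda$ and $\mathbf u$ are nonnegative and $B_x=\operatorname{diag}(1,1-x)$. Thus $f$ is nonincreasing on $[0,1]$. Moreover,
\begin{equation}
-f'(x)=\frac12\sum_{k=1}^t\bigl[\mathbf u^{\mathsf T}(\Lambda B_x)^{t-k}\Lambda\mathbf v\bigr]\bigl[\mathbf v^{\mathsf T}(\Lambda B_x)^{k-1}\mathbf u\bigr].
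\end{equation}
In the original basis, $\Lambda$ and $B_x$ have nonnegative entries, with row and column sums at most 1. Each bracket is therefore of the form $w_1-w_2$ with $w_1+w_2\le1$ and $w_1\ge(1-x/2)^{t-1}$. For $x\le\epsilon$ we have $w_1\ge3/4$, so $-f'(x)\ge t/8$.

The variable $X/Z$ has bounded variance, and $t\epsilon\le3/2$. The median of means from $O(\ln(1/\delta)/(rt\epsilon)^2)$ runs thus estimates $f(\epsilon_\rho)$ within $rt\epsilon/8$ with probability at least $1-\delta$. Clip this estimate to $[f(\epsilon),f(0)]$ and invert $f$ on $[0,\epsilon]$. The result is within $r\epsilon$ of $\min\{\epsilon_\rho,\epsilon\}$. Each run uses $t$ copies, and the largest allowed $t$ is at least $\min\{D/3,1/(2\epsilon)\}$.
\end{proof}

\section{Entanglement after uniform measurements}\label{sm:mps}

We use the following description of the uniform measurement. Let $\<z|$ be any random bra with a unitarily invariant law and $\E|z\>\<z|=\one$. Used as a Kraus operator, it induces the same distribution of conditional states on the other systems as measurement in a Haar-random basis. Indeed, its direction is Haar distributed and independent of its length.

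For a bipartite pure state, let $\nu$ be the sum of its Schmidt coefficients. Equivalently, $\nu=\tr\sqrt\varrho$ for either reduced state $\varrho$. If the Schmidt rank is at most $D$, then $1\le\nu\le\sqrt D$. A measurement on one side preserves the mean state of the other side, so by concavity it cannot increase the mean of $\nu$. Throughout this section, $\tau=1/162$.

\subsection{Measuring one mixed qubit}

\begin{lemma}\label{lem:drop}
There is an absolute constant $\eta\in(0,1)$ with the following property. Suppose a pure state of $LAR$ is given, where $A$ is a qubit with $\lambda_{\min}(\varrho_A)\ge\tau$. Let $\nu_L$ and $\nu_R$ be the values of $\nu$ for the cuts $L|AR$ and $LA|R$. Let $\bar\nu$ be the mean of $\nu$ for $L|R$ after a uniform measurement of $A$. Then
\begin{equation}
\bar\nu\le(1-\eta)\max\{\nu_L,\nu_R\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose the inequality fails for some $\eta\le1/2$. We construct a pure state in which $A$ is mixed but almost uncorrelated with both $L$ and $R$. For small $\eta$ this is impossible.

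Write the state as $\sum_{j=0,1}|j\>_A\otimes X_j$, where $X_j$ is a matrix with rows indexed by $L$ and columns by $R$. For a unit vector $\zeta\in\mathbb C^2$, put $X=\sum_j\<\zeta|j\>X_j$ and $s=\|X\|_2$, so that $s^2=\<\zeta|\varrho_A|\zeta\>$. In this proof $\int$ denotes twice the Haar average over $\zeta$. Define
\begin{equation}
\alpha=\Bigl(\int XX^\dagger\Bigr)^{1/2},\qquad\beta=\Bigl(\int X^\dagger X\Bigr)^{1/2}.
\end{equation}
Then $\int s^2=1$, $\nu_L=\tr\alpha$, $\nu_R=\tr\beta$, and $\bar\nu=\int s\|X\|_1$. Since $\bar\nu\le\min\{\nu_L,\nu_R\}$, our assumption implies $\nu_R/\nu_L=1+O(\eta)$. Inverses below are taken on supports.

Take the polar decomposition $X=PU=UP'$, where $P=(XX^\dagger)^{1/2}$, $P'=(X^\dagger X)^{1/2}=U^\dagger PU$, and $U$ is a partial isometry. Set
\begin{equation}
Y=\alpha^{-1/2}P,\qquad\Delta=Y-s\alpha^{1/2},\qquad\Delta'=\beta^{-1/2}P'-s\beta^{1/2}.
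\end{equation}
With $\theta=\sqrt{2\eta}$, expanding the squares gives
\begin{equation}\label{eq:small}
\int\|Y\|_2^2=\nu_L,\qquad\int\|\Delta\|_2^2=2(\nu_L-\bar\nu)\le\theta^2\nu_L,\qquad\int\|\Delta'\|_2^2=2(\nu_R-\bar\nu)\le\theta^2\nu_R .
\end{equation}
The matrix $Z=\alpha^{-1/2}X=YU$ satisfies
\begin{equation}
ZZ^\dagger-s^2\alpha=Y\Delta^\dagger+s\Delta\alpha^{1/2},\qquad
Z^\dagger Z-s^2\beta=U^\dagger\Delta^\dagger YU+s\beta^{1/2}\Delta' .
\end{equation}
For the second identity, note that $\Delta^\dagger Y=Y^\dagger Y-sP$ and $s\beta^{1/2}\Delta'=sP'-s^2\beta$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:small} now give
\begin{equation}\label{eq:decouple}
\int\|ZZ^\dagger-s^2\alpha\|_1\le2\theta\nu_L,\qquad\int\|Z^\dagger Z-s^2\beta\|_1\le\theta(\nu_L+\nu_R).
\end{equation}

Let $\omega$ be the pure state given by the unit vector $\nu_L^{-1/2}\sum_j|j\>\otimes\alpha^{-1/2}X_j$. Then $\<\zeta|\omega_{AL}|\zeta\>=ZZ^\dagger/\nu_L$ and $\<\zeta|\omega_{AR}|\zeta\>=(Z^\dagger Z)^{\mathsf T}/\nu_L$. Any operator $H$ on a qubit and another system obeys $H=\int(3|\zeta\>\<\zeta|-\one)\otimes\<\zeta|H|\zeta\>$, and hence $\|H\|_1\le3\int\|\<\zeta|H|\zeta\>\|_1$. Equation~\eqref{eq:decouple} therefore implies
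\begin{equation}
\|\omega_{AL}-\varrho_A\otimes\alpha/\nu_L\|_1=O(\sqrt\eta),\qquad
\|\omega_{AR}-\varrho_A\otimes\beta^{\mathsf T}/\nu_R\|_1=O(\sqrt\eta),
\end{equation}
with absolute constants.

The Alicki--Fannes inequality \cite{AF} states that if two states of $AB$ differ by at most $x\le1/2$ in trace norm, then their conditional entropies $S(A|B)$ differ by at most $4x\log\dim A+2h_2(x)$. Here $h_2$ is the binary entropy. It follows that $S(A|L)_\omega$ and $S(A|R)_\omega$ are both at least $h_2(\tau)-o(1)$ as $\eta\to0$, uniformly in the dimensions of $L$ and $R$. But their sum is zero because $\omega$ is pure. This is a contradiction for a sufficiently small absolute $\eta$.
\end{proof}

\subsection{Chains of qubits}

Consider a pure state of qubits $1,\ldots,\ell$ and $R$. Let $\nu_k$ be the value of $\nu$ at the cut after qubit $k$, with $\nu_0=1$. Let $\kappa_i$ be the mean of the concurrence $2\sqrt{\det\varrho_i}$ after all other qubits are measured uniformly. Define
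\begin{equation}
b=\max\{15,\lceil\eta^{-1}\ln3\rceil\},\qquad\chi_i=\frac{\kappa_i^4}{\nu_{i-1}\nu_i},\qquad w_i=\chi_i^b\in[0,1].
\end{equation}

\begin{lemma}\label{lem:weight}
Every such state satisfies $\sum_iw_i\le4$.
\end{lemma}

\begin{proof}
We use two operations on a qubit $k$. The first is the uniform measurement, which removes the qubit and merges its two adjacent cuts. The second is a randomly oriented local filter (cf.\ Ref.~\cite{Gisin}), with Kraus operators
\begin{equation}
F_v=\sqrt C\,\bigl[\,|v\>\<v|+\sqrt\tau\,(\one-|v\>\<v|)\,\bigr],\qquad C=\frac2{1+\tau},
\end{equation}
relative to Haar measure on $v$. The Haar average of $F_v^2$ is $\one$. A filter followed by a uniform measurement is again a uniform measurement, by the description at the start of this section.

Primes will denote quantities after an operation, and $\E$ the mean over its outcome. For either operation and every $i\ne k$, we have $\E\kappa_i'=\kappa_i$. Let $\nu'_-$ and $\nu'_+$ refer to the cuts immediately to the left and right of qubit $i$. H\"older's inequality gives $(\E\kappa'_i)^4\le\E\chi'_i\,\E\nu'_-\,\E\nu'_+$. With Jensen's inequality, we obtain
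\begin{equation}\label{eq:sub}
\E w_i'\ge\left(\frac{\kappa_i^4}{\E\nu'_-\,\E\nu'_+}\right)^b\ge w_i\qquad(i\ne k).
\end{equation}

Now fix $R$ and use induction on $\ell$. The claim is immediate for $\ell\le2$. The total weight is continuous on the unit sphere, so it suffices to treat a state that maximizes it.

Suppose first that every interior qubit $k$ has $w_k>2w_{k-1}$ or $w_k>2w_{k+1}$. Once the second alternative holds, it holds at every later interior qubit. The weights therefore split into an initial part that at least doubles at each step and a final part that at least halves at each step. Each part sums to at most 2, which proves the claim in this case.

Otherwise, choose an interior qubit $k$ with
\begin{equation}\label{eq:valley}
w_k\le2\min\{w_{k-1},w_{k+1}\},
\end{equation}
and let $\varrho$ be its reduced state before any measurement. There are three cases.

(i) Suppose $w_k=0$. Measure qubit $k$. By Eq.~\eqref{eq:sub} the mean total weight does not decrease, and the induction hypothesis applies.

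(ii) Suppose $\lambda_{\min}(\varrho)\ge\tau$. Measure qubit $k$. By Lemma~\ref{lem:drop}, the mean of $\nu$ at the merged cut is at most $(1-\eta)\nu_{k-1}$ or at most $(1-\eta)\nu_k$. For $j=k-1$ or $j=k+1$, respectively, Eq.~\eqref{eq:sub} gives $\E w_j'\ge(1-\eta)^{-b}w_j\ge3w_j$. By Eq.~\eqref{eq:valley}, this gain covers the loss of $w_k$. The induction hypothesis applies again.

(iii) Suppose $w_k>0$ and $\lambda_{\min}(\varrho)<\tau$. We show that this contradicts maximality. Apply the filter to qubit $k$. Its outcome has density
\begin{equation}
q(v)=\tr(F_v^2\varrho)=C\,[\tau+(1-\tau)\<v|\varrho|v\>].
\end{equation}
Let $|0\>$ be the leading eigenvector of $\varrho$. The cap $|\<v|0\>|^2\le\tau$ has Haar measure $\tau$, and on it $C\tau\le q(v)\le3C\tau$. The outcome thus lies in the cap with probability at least $\tau^2$.

The filter commutes with measurements of the other qubits, and $\sqrt{\det(\cdot)}$ is homogeneous of degree one on qubit operators. On the cap, therefore,
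\begin{equation}
\kappa_k'=\frac{|\det F_v|}{q(v)}\,\kappa_k\ge\frac{\kappa_k}{3\sqrt\tau},\qquad
\nu'_j\le\frac{\|F_v\|}{\sqrt{q(v)}}\,\nu_j\le\frac{\nu_j}{\sqrt\tau}\quad(j=k-1,k).
\end{equation}
Hence $\chi_k'\ge\chi_k/(81\tau)=2\chi_k$ on the cap, and $\E w_k'\ge\tau^22^bw_k>w_k$, because $2^{15}>162^2$. Together with Eq.~\eqref{eq:sub}, this shows that some outcome has strictly larger total weight. That outcome is a state of the same systems, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mps}}

\begin{proof}[Proof of Theorem~\ref{thm:mps}]
Compress each site to a qubit by the instrument with Kraus operator $G/\sqrt2$, where $G$ has two independent standard Gaussian rows. This cannot increase any Schmidt rank. Compression followed by a uniform qubit measurement is a uniform measurement of the original site. The mean of $\kappa_i$ over the compression outcomes is therefore
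\begin{equation}
\E\kappa_i=\E_{\varrho_i}\E_{G\sim\gamma}\sqrt{\det(G\varrho_iG^\dagger)},
\end{equation}
where $\varrho_i$ is the conditional state in the definition of $e_i$.

Let $\lambda_u$ be the eigenvalues of $\varrho_i$. In its eigenbasis, the Cauchy--Binet formula gives $\det(G\varrho_iG^\dagger)=\sum_{u<v}\lambda_u\lambda_v|\det G_{uv}|^2$, where $G_{uv}$ consists of columns $u$ and $v$. A standard Gaussian $2\times2$ matrix has $\E|\det G_{uv}|=\Gamma(5/2)\Gamma(3/2)=3\pi/8>1$. By concavity of the square root,
\begin{equation}
\E_{G\sim\gamma}\sqrt{\det(G\varrho_iG^\dagger)}\ge\Bigl(\sum_{u<v}\lambda_u\lambda_v\Bigr)^{1/2}=\sqrt{\frac{1-\tr\varrho_i^2}2}\ge\frac{1-\lambda_{\max}(\varrho_i)}2 .
\end{equation}
Thus $\E\kappa_i\ge e_i/2$. For every compression outcome, $\nu_{i-1}\nu_i\le D$, so Lemma~\ref{lem:weight} gives $\sum_i\kappa_i^{4b}\le4D^b$. Averaging and applying Jensen's inequality proves Eq.~\eqref{eq:mps}.
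\end{proof}

\section{Proof of Lemma~\ref{lem:reduction}}\label{sm:reduction}

We identify a pure state of $N$ sites with the multilinear form $p(z_1,\ldots,z_N)$ that has the same coefficients. Then $Q=|p|^2$ is a probability density relative to $\gamma$, and it describes uniform measurements of all sites. Let $\caE_k$ average a function over $z_k\sim\gamma$, and put
\begin{equation}
\caL=\sum_{k=1}^N(\caE_k-1).
\end{equation}
Lemma~\ref{lem:reduction} follows by combining the next two lemmas.

\subsection{Reduction to a matrix product state}

\begin{lemma}\label{lem:gauss}
Under the assumptions of Lemma~\ref{lem:reduction}, and with the same range for $p$,
\begin{equation}
\E\caT(\phi)\le\frac{5N^{3/2}D}{\sqrt d}+\epsilon\sup_p\|\caL Q\|_{L^1(\gamma)} .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $d\ge2N^2$, since otherwise the bound exceeds 1. Refining the record cannot decrease $\caT$. We may therefore assume that the memory starts in a pure state, that every outcome has a single Kraus operator, and that the memory is finally measured in a basis. At a step that resets the memory, the Kraus operators can be chosen to have rank one.

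\emph{Step 1: Different copies probe orthogonal subspaces.} Along a record, write the Kraus operator of step $k$ as $K_k=\sum_{u,v=1}^D\<h_{uv}|\otimes|u\>\<v|$ with $h_{uv}\in\caH$. Define subspaces $V_k$ recursively. Let $\Pi_k$ project onto $V_1\oplus\cdots\oplus V_{k-1}$, and let $V_k$ be spanned by the vectors $(\one-\Pi_k)h_{uv}$. The $V_k$ are mutually orthogonal. The projector $\Pi_k$ depends only on outcomes before step $k$ and has rank at most $ND^2$. Modify the scheme so that it first measures $\{\Pi_k,\one-\Pi_k\}$ on copy $k$ and aborts on the outcome $\Pi_k$.

On either input, each copy is independently $\sigma$ or $\one/d$. Fix these choices, and suppose $j$ of the copies before step $k$ equal $\sigma$. A given earlier record then has probability $\tr(E\sigma^{\otimes j})$, for some $E\ge0$ independent of $\phi$. The formula for the symmetric projector gives
\begin{equation}
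\E_\phi\bigl[\tr(\Pi_k\sigma)\,\sigma^{\otimes j}\bigr]=\frac{\tr\Pi_k+\sum_{i=1}^j\Pi_k^{(i)}}{d+j}\,\E_\phi\sigma^{\otimes j}\le\frac{2ND^2}{d}\,\E_\phi\sigma^{\otimes j},
\end{equation}
where $\Pi_k^{(i)}$ acts on factor $i$. So the mean probability of aborting at step $k$ is at most $2ND^2/d$ if copy $k$ equals $\sigma$. The same bound is immediate if it equals $\one/d$.

The gentle measurement lemma \cite{Wilde} states that $\|\omega-(\one-\Pi)\omega(\one-\Pi)\|_1\le2\sqrt{\tr\Pi\omega}$ for any subnormalized state $\omega$ and projector $\Pi$. Insert the $N$ projections one at a time, from first to last. On either input, the mean $\ell_1$ distance between the original distribution of records and the modified, subnormalized one is at most
\begin{equation}\label{eq:err1}
2N\sqrt{2ND^2/d}.
\end{equation}

\emph{Step 2: Gaussian variables.} For a record $y$ without an abort, the amplitude of the modified scheme on $z_1\otimes\cdots\otimes z_N$ is
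\begin{equation}
p_y(z_1,\ldots,z_N)=\<s'|A_N(z_N)\cdots A_1(z_1)|0\>,\qquad A_k(z)=K_k\bigl[(\one-\Pi_k)|z\>\otimes\one\bigr].
\end{equation}
This multilinear form has Schmidt rank at most $D$ across every cut and factorizes at every reset. It depends on $z_k$ only through its component in $V_k$. Applying the modified scheme to maximally mixed inputs shows that
\begin{equation}\label{eq:mass}
\sum_yd^{-N}\|p_y\|_{L^2(\gamma)}^2\le1 .
\end{equation}

Write $\phi=g/\|g\|$ with $g$ standard Gaussian. The variable $\vartheta=\|g\|^2/d$ is independent of $\phi$. Suppose the copies in a set $S$ are maximally mixed and the other $j=N-|S|$ equal $\sigma$. The probability $P_S(y|\phi)$ of the record satisfies
\begin{equation}\label{eq:radial}
\vartheta^jP_S(y|\phi)=d^{-N}\Bigl(\prod_{k\in S}\caE_k\,|p_y|^2\Bigr)(g,\ldots,g).
\end{equation}
Since $\E\vartheta^j=\prod_{i<j}(1+i/d)$, we have $\E(\vartheta^j-1)^2\le\rme^{2N^2/d}-1\le4N^2/d$. Replacing $P_S(y|\phi)$ by the right side of Eq.~\eqref{eq:radial} therefore costs at most $2N/\sqrt d$ in mean $\ell_1$ distance.

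For each fixed $y$, the components of $g$ in $V_1,\ldots,V_N$ are independent standard Gaussian vectors. Averaging over $S$ for the input \eqref{eq:depol} produces the operator
\begin{equation}
\prod_k\bigl[(1-\epsilon)+\epsilon\caE_k\bigr]=\rme^{x\caL},\qquad x=-\ln(1-\epsilon)\le2\epsilon .
\end{equation}
Adding the errors from both steps for both inputs, we obtain
\begin{equation}
\E\caT(\phi)\le\frac{5N^{3/2}D}{\sqrt d}+\frac12\sum_yd^{-N}\bigl\|(\rme^{x\caL}-1)|p_y|^2\bigr\|_{L^1(\gamma)} .
\end{equation}
The semigroup generated by $\caL$ contracts $L^1(\gamma)$, so $\|(\rme^{x\caL}-1)Q\|_{L^1(\gamma)}\le x\|\caL Q\|_{L^1(\gamma)}$. Normalizing each nonzero $p_y$ and using Eq.~\eqref{eq:mass} completes the proof.
\end{proof}

\subsection{Noise sensitivity and pairwise entanglement}

\begin{lemma}\label{lem:score}
For every pure state $p$ of $N$ sites and every $M\ge1$,
\begin{equation}
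\|\caL Q\|_{L^1(\gamma)}\le\frac{2N}M+\sqrt{W_M(p)} .
\end{equation}
\end{lemma}

\begin{proof}
Expectations in this proof refer to the probability measure $Q\,d\gamma$. Put $u_i=Q/\caE_iQ$. Then
\begin{equation}
\|\caL Q\|_{L^1(\gamma)}=\E\Bigl|\sum_i(u_i^{-1}-1)\Bigr| .
\end{equation}
The form $p$ is linear in $z_i$. Conditional on all other variables, $u_i$ therefore has density $u\rme^{-u}$ on $(0,\infty)$.

Define $h(u)=\min\{1/u,M\}-\mu$, with the constant $\mu$ chosen so that $h$ has mean zero under this density. Direct integration gives $\E u_i^{-1}=1$, $\E(u_i^{-1}-M)_+\le1/M$, and $\E h(u_i)^2\le1+\ln M$. Hence
\begin{equation}\label{eq:cov}
\|\caL Q\|_{L^1(\gamma)}\le\frac{2N}M+\Bigl(\sum_{i,j}\E[h(u_i)h(u_j)]\Bigr)^{1/2},
\end{equation}
and every summand is at most $1+\ln M$. It remains to prove the bound $4M^2\sqrt{e_{ij}}$ for $i\ne j$.

Condition on all variables except $z_i$ and $z_j$. In Schmidt coordinates, the normalized conditional form is $\sum_k\sqrt{\lambda_k}\,z_{i,k}z_{j,k}$, with $\lambda_1$ largest. Let $f$ be the unit vector proportional to $(\sqrt{\lambda_k}\,z_{i,k})_k$. Then $u_j=|\sum_kf_kz_{j,k}|^2$. The marginal density of $z_i$ relative to $\gamma$ is $\sum_k\lambda_k|z_{i,k}|^2$, so the conditional mean of $1-|f_1|^2$ equals $1-\lambda_1$.

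We compare $u_j$ with $v_j=|z_{j,1}|^2$, which does not depend on $z_i$. Up to a phase, the squared distance from $f$ to the first coordinate vector is $2(1-|f_1|)\le2(1-|f_1|^2)$. Given $z_i$, the vector $z_j$ has second moment 2 in one direction and 1 in the orthogonal directions. Averaging over all variables, we find
\begin{equation}
\E\bigl(\sqrt{u_j}-\sqrt{v_j}\bigr)^2\le4e_{ij}.
\end{equation}
The function $x\mapsto h(x^2)$ has Lipschitz constant $2M^{3/2}$, so $\E[h(u_j)-h(v_j)]^2\le16M^3e_{ij}$. Also $\E[h(u_i)h(v_j)]=0$, because $h(u_i)$ has mean zero given all variables other than $z_i$. By the Cauchy--Schwarz inequality and $1+\ln M\le M$,
\begin{equation}
\bigl|\E[h(u_i)h(u_j)]\bigr|\le\sqrt M\cdot4M^{3/2}\sqrt{e_{ij}}=4M^2\sqrt{e_{ij}} .
\end{equation}
Substituting into Eq.~\eqref{eq:cov} proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{thm:memory} and~\ref{thm:life}}\label{sm:lower}

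We first pass from a bound for one scheme to a bound for a succinct protocol.

\begin{lemma}\label{lem:union}
Suppose $\epsilon$ is sufficiently small, $d\ge\epsilon^{-10}$, and $N\le\epsilon^{-2}$. If every scheme in the list of a succinct protocol has $\E\caT(\phi)\le1/6$, then the protocol achieves HPFE at level $\epsilon$ only on a set of targets of measure at most $\rme^{-\sqrt d}$.
\end{lemma}

\begin{proof}
The inputs $\sigma$ and \eqref{eq:depol} have infidelities 0 and $\epsilon(1-1/d)$, which differ by more than $2r\epsilon$. Success for a target $\phi$ thus requires distinguishing them with bias at least $1-2\delta\ge1/3$. By convexity, some scheme in the list must have $\caT(\phi)\ge1/3$.

Changing $\phi$ to $\phi'$ changes each $N$-copy input by at most $N\|\phi-\phi'\|$ in trace distance. So $\caT$ is $2N$-Lipschitz. L\'evy's lemma \cite{HLW} states that an $L$-Lipschitz function on the unit sphere of $\mathbb C^d$ exceeds its mean by $x$ with probability at most $2\exp(-c_1dx^2/L^2)$, for an absolute $c_1>0$. Since $d/N^2\ge d^{3/5}$, a union bound shows that the successful targets have measure at most
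\begin{equation}
2^{\sqrt d+1}\exp\bigl(-c_1d^{3/5}/144\bigr).
\end{equation}
This is at most $\rme^{-\sqrt d}$ once $\epsilon$ is small, because $d\ge\epsilon^{-10}$.
\end{proof}

By padding, we may assume that all schemes in a list have the same $N$ and $m$. If $N\le\epsilon^{-2}$, $D\le1/\epsilon$, and $d\ge\epsilon^{-10}$, then the first term in Eq.~\eqref{eq:reduction} is at most $5\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Set $a=1/b$ and $G=(D\epsilon^a)^{-1/32}$, and take $c\le1/6$. The hypothesis reads $N<cG/\epsilon$, and it implies $N\le\epsilon^{-2}$. We always have $\caT\le N\epsilon$. If $G\le1$, then $\caT\le c$, and Lemma~\ref{lem:union} applies. We may therefore assume $G>1$, in which case $D\le1/\epsilon$.

Let $p$ be a state as in Lemma~\ref{lem:reduction}. Fix $j$ and apply Theorem~\ref{thm:mps} to the sites $1,\ldots,j-1$, with $R$ consisting of the sites $j,\ldots,N$. The function $1-\lambda_{\max}$ is concave, so measuring the sites after $j$ cannot increase its mean. Thus $e_{ij}\le e_i$ for $i<j$. Put $\xi=(DN^{-a})^{1/32}$. H\"older's inequality gives
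\begin{equation}
\sum_{i<j}\sqrt{e_{ij}}\le N^{1-1/(8b)}\bigl[4(16D)^b\bigr]^{1/(8b)}\le2N\xi^4\qquad\text{for each fixed }j .
\end{equation}
Since $\xi^4\ge1/N$, summing over all ordered pairs, including the diagonal, yields $W_M(p)\le20M^2N^2\xi^4$.

If $\xi\le1$, take $M=1/\xi$ in Lemma~\ref{lem:reduction}. If $\xi>1$, use $\caT\le N\epsilon$. In both cases,
\begin{equation}
\E\caT(\phi)\le5\epsilon+7\epsilon N\xi .
\end{equation}
Finally,
\begin{equation}
\epsilon N\xi=\epsilon N^{1-a/32}D^{1/32}\le\epsilon\,(c/\epsilon)^{1-a/32}\,G\,D^{1/32}=c^{1-a/32}\le\sqrt c .
\end{equation}
For sufficiently small absolute $c$ and $\epsilon_0$ we get $\E\caT\le1/6$, and Lemma~\ref{lem:union} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:life}]
For small $c$ and $\epsilon_0$, Eq.~\eqref{eq:life} implies $N\le\epsilon^{-2}$ and $1+\ln N\le3\ln(1/\epsilon)$. If $p$ is a product over blocks of at most $t$ sites, then $e_{ij}=0$ whenever $i$ and $j$ lie in different blocks. Hence $W_M(p)\le tN(1+\ln M)$. Taking $M=N$ in Lemma~\ref{lem:reduction} gives
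\begin{equation}
\E\caT(\phi)\le7\epsilon+\epsilon\sqrt{3tN\ln(1/\epsilon)}\le7\epsilon+\sqrt{3c}.
\end{equation}
This is at most $1/6$ for sufficiently small absolute $c$ and $\epsilon_0$, so Lemma~\ref{lem:union} applies.
\end{proof}

\end{document}
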